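# Multiplicative Weight Noise Makes Convex Learning Arbitrary

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient descent with multiplicative weight noise is usually analyzed by finding the objective function that its mean update descends. We ask which vector fields can be this mean update. Up to an arbitrarily small error, all of them can. For every dimension and every positive noise variance, the mean updates of one linear neuron trained with a fixed convex loss, such as the Huber loss, are dense among all vector fields on any cube of positive weights. We then determine how much curvature this freedom requires. For smooth convex learning with weight decay and condition number $\kappa$, the critical variance is exactly $4\kappa/(\kappa-1)^2$. Up to this value, learning converges with probability one in every dimension. Above it, every dissipative system can be approximated on a globally attracting plane, and the weights can circle a limit cycle with probability one from every initial point.**

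***Keywords*— multiplicative noise, weight noise injection, objective function, universality, convergence**

## 1. INTRODUCTION

Weight noise is injected during training to improve fault tolerance and generalization [2, 8]. Objective functions and convergence have been studied for RBF networks [15] and multilayer perceptrons [13, 16]. It is known that, under multiplicative weight noise (MWN), learning does not in general minimize the expected loss of the noisy network [14, 15]. Su and Sum [5], following [6], treat a general loss with MWN, additive weight noise and biased Langevin noise. They postulate a scalar function whose gradient is the mean update, express it by a line integral, and base their convergence proof on it. They do not examine whether the integral depends on the path. This leads to our question: does *any* gradient structure survive MWN?

For convex losses, the best applicable convergence results that we know come from optimization with decision-dependent distributions [4, 7, 12]. They give convergence when the MWN variance is below $1/(\kappa-1)^2$, where $\kappa$ is the condition number. Khaled and Richtárik [1] allow variance of order $1/\kappa$ in a different algorithm, which stores the noisy weights, and prove convergence to a neighborhood of the minimizer. Error bounds for perturbed forward and backward passes are given in [3]. The cycles described in [18] come from nonisotropic gradient noise, and there the mean update is still a gradient.

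We prove that no gradient structure survives, even for a convex loss and arbitrarily weak MWN (Theorem 1). We also enlarge the range of guaranteed convergence by the factor $4\kappa$ (Theorem 2), and show that arbitrary dynamics begin immediately beyond it (Theorems 3 and 4). Theorem 1 is in the spirit of the density of $s$-harmonic functions [21]. The form of Theorem 3 goes back to Smale's theorem on competing species [22]; see [10] for learning in games.

Section 2 describes the model. Section 3 treats the objective function, convergence and nonconvergence in turn, and Section 4 concludes.

## 2. MODEL

Let $F:R^n\to R$ be the loss, and let $\mathbf e$ denote a vector of ones. The algorithm of [5] is

$$
x(t+1)=x(t)-\mu_t\big(\nabla F(\tilde x(t))+\lambda\tilde x(t)+\alpha\mathbf e+b_L(t)\big),\tag{1}
$$

$$
\tilde x=x+b_A+b_M\otimes x=Wx+b_A,\qquad W=I+\mathrm{diag}(b_M).\tag{2}
$$

Here $\otimes$ is the elementwise product. The vectors $b_A(t),b_M(t),b_L(t)$, $t\ge0$, are independent centered Gaussians with covariances $S_AI,S_MI,S_LI$. Throughout, we assume the following.

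- The constants $S_M>0$, $S_A\ge0$, $S_L\ge0$, $\lambda>0$ and $\alpha\in R$ are fixed and otherwise arbitrary.
- The initial point and the steps $\mu_t>0$ are deterministic, with $\sum_t\mu_t=\infty$ and $\sum_t\mu_t^2<\infty$.

The *mean update* and the *mean flow* are

$$
G(x)=E[\nabla F(\tilde x)]+\lambda x+\alpha\mathbf e,\qquad \dot x=-G(x).\tag{3}
$$

We work with the exact expectation and make no expansion in the noise. Given $x$, the coordinates $\tilde x_j$ are independent Gaussians with means $x_j$ and standard deviations $s(x_j)$, where

$$
s(z)=\sqrt{S_A+S_Mz^2}.
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $C,c$ may change from line to line.

## 3. EFFECT OF NOISE

### 3.1. Objective Function

Without MWN, or for a quadratic loss, $G$ is a gradient. Now fix a continuously differentiable, convex, Lipschitz function $\ell:R\to R$ that is not affine. Examples are the Huber loss, $\log\cosh t$ and $\log(1+e^t)$. A linear neuron with inputs $\theta_j\in R^n$ and targets (or offsets) $z_j\in R$ has the training error

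$$
F(x)=\frac1m\sum_{j=1}^m\ell(\theta_j^Tx-z_j).\tag{4}
$$

**Theorem 1 (Density)** *Let $n\ge1$ and $r\ge0$ be integers, and let $K=[a,b]^n$ with $0<a<b$. For every $v\in C^r(K;R^n)$ and $\varepsilon>0$, there is a finite training set such that the mean update of (4) satisfies $\|G-v\|_{C^r(K)}<\varepsilon$.*

The proof is by duality, as in Cybenko's approximation theorem [9]. Lemma 1 will show that convexity of $F$ puts no constraint on $G$. Lemma 2 will show that symmetry of the Hessian puts none either.

We use three classical facts [19] about a function $f\not\equiv0$ that is analytic in the upper half-plane and continuous on its closure.

- (F1) If $f$ has exponential type and is bounded on $R$, then $e^{ic\zeta}f(\zeta)$ is bounded for some $c\ge0$.
- (F2) If $f$ is bounded, then $\int_R(1+t^2)^{-1}\log|f(t)|\,dt>-\infty$.
- (F3) If $f$ is bounded, then its zeros satisfy $\sum_j\mathrm{Im}\,\zeta_j/(1+|\zeta_j|^2)<\infty$.

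In the two lemmas we abbreviate $S=S_M$.

**Lemma 1** *Let $\nu$ be a real continuous linear functional on $C^r[a,b]$, and let $A(\xi)=\nu\big(e^{\xi x+S\xi^2x^2/2}\big)$. If $\xi A(\xi)\ge0$ for all real $\xi$, then $A\equiv0$. In particular, $\nu(x)=A'(0)=0$.*

**Proof:** The function $U(y,t)=\nu(e^{yx+tx^2/2})$ solves $U_t=\frac12U_{yy}$, and $A(\xi)=U(\xi,S\xi^2)$. Because $a>0$, we have $U(y,t)\to0$ as $y\to-\infty$, uniformly for bounded $t$. In particular, $C_0=\sup_{y\le0}|U(y,0)|$ is finite.

Consider the region $0\le t\le t_1$, $y\le\sqrt{t/S}$. On its curved boundary, $U=A(y)\ge0$. The maximum principle gives $U\ge-C_0$ in the whole region, for every $t_1$. Therefore

$$
-C_0\le A(\xi)\le0\qquad(\xi<0).
$$

The function $A$ is entire, with $|A(\xi)|\le Ce^{C|\xi|^2}$. For $\tau\ge0$,

$$
|A(i\tau)|\le C(1+\tau)^{2r}e^{-Sa^2\tau^2/2}.
$$

Hence $f(\zeta)=A(i\sqrt\zeta)$ has exponential type in the upper half-plane. It is bounded on the negative axis and decays exponentially on the positive axis, so its logarithmic integral is $-\infty$. By (F1) and (F2), $f\equiv0$. **Q.E.D.**

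Let $w=1+b_{M1}$ and $m_k=E[w^k]$. Gaussian integration by parts gives $m_{k+1}=m_k+Skm_{k-1}$, with $m_0=m_1=1$. Thus every $m_k$ is positive, and the numbers $\beta_k=km_{k-1}/m_k$ satisfy

$$
\beta_{k+1}(1+S\beta_k)=k+1\qquad(k\ge1).\tag{5}
$$

Let $\mathcal M$ be the algebra of entire functions that are real on $R$ and obey a bound $|f(\zeta)|\le C(1+|\zeta|)^Ce^{C|\mathrm{Re}\,\zeta|}$.

**Lemma 2** *If $A,B\in\mathcal M$ and $A(k)=\beta_kB(k)$ for all integers $k\ge1$, then $B\equiv0$.*

**Proof:** For $f\in\mathcal M$ and large $C$, both functions $f(\pm\zeta)e^{-C\zeta}(1+\zeta)^{-C}$ are bounded in the right half-plane. As in the proof of Müntz's theorem, (F3) gives a uniqueness principle: $f\equiv0$ if $f$ has distinct real zeros $t_j$ of one sign with $|t_j|\ge1$ and $\sum_j1/|t_j|=\infty$.

By (5), the identity

$$
A(t+1)\big(B(t)+SA(t)\big)=(t+1)B(t)B(t+1)\tag{6}
$$

holds at the positive integers. By the uniqueness principle it holds everywhere.

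Let $t<-1-1/S$, and suppose that $AB(B+SA)$ has no zero in $[t,t+1]$. On this interval $R=A/B$ is continuous, and it stays in one of $(-\infty,-1/S)$, $(-1/S,0)$ and $(0,\infty)$. In each case,

$$
R(t+1)\big(1+SR(t)\big)>-1/S.
$$

By (6), the left side equals $t+1<-1/S$, a contradiction.

So $AB(B+SA)$ has a zero in every such interval, and therefore vanishes identically. One of its three factors is then zero. If it is $A$ or $B+SA$, then (6) gives $B(t)B(t+1)\equiv0$. In all cases $B\equiv0$. **Q.E.D.**

**Proof of Theorem 1:** The term $\lambda x+\alpha\mathbf e$ is a fixed translation, so it suffices to show that the fields $E[\nabla F(\tilde x)]$ are dense. Their closure is convex, since samples may be repeated. Suppose that it is not the whole space. By the Hahn–Banach theorem, there are continuous linear functionals $\nu_1,\dots,\nu_n$ on $C^r(K)$, not all zero, such that

$$
\Lambda(f)=\sum_{i=1}^n\nu_i\big(E[\partial_if(\tilde x)]\big)
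$$

satisfies $\Lambda(\ell(\theta^Ty-z))\ge-C$ for all $\theta$ and $z$.

The density of $\tilde x$ at $y$, as a function of $x\in K$, has $C^r$ norm at most $Ce^{-c|y|^2}$. Hence

$$
\Lambda(f)=\int\nabla f(y)^T\psi(y)\,dy,\qquad|\psi(y)|\le Ce^{-c|y|^2}.
$$

This formula defines $\Lambda$ whenever $\nabla f$ grows at most exponentially, and it justifies the limits below by dominated convergence.

*Step 1: $\Lambda$ is nonnegative on convex ridge functions.* Let $c_-<c_+$ be the limits of $\ell'$ at $-\infty$ and $+\infty$. Replace $(\theta,z)$ by $(M\theta,Mz)$, divide by $M$ and let $M\to\infty$. This gives

$$
c_-\Lambda(\theta^Ty)+(c_+-c_-)\Lambda\big((\theta^Ty-z)_+\big)\ge0.
$$

Letting $z\to\pm\infty$ shows that $c_-\Lambda(\theta^Ty)\ge0$ and $c_+\Lambda(\theta^Ty)\ge0$ for every $\theta$. One of $c_\pm$ is nonzero, so $\Lambda$ vanishes on linear functions. Thus $\Lambda((\theta^Ty-z)_+)\ge0$.

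Let $\phi\in C^2(R)$ be convex, with $\phi''$ of at most exponential growth. From $\phi'(t)=\phi'(0)+\int\phi''(z)(1_{z<t}-1_{z<0})\,dz$ and Fubini's theorem,

$$
\Lambda\big(\phi(\theta^Ty)\big)\ge0.\tag{7}
$$

*Step 2: $\Lambda$ vanishes on polynomials.* Applying (7) to $e^{\xi y_i}$ gives

$$
\xi\,e^{S_A\xi^2/2}\,\nu_i\big(e^{\xi x_i+S_M\xi^2x_i^2/2}\big)\ge0\qquad(\xi\in R).
$$

By Lemma 1, $\Lambda(y_i^2)=2\nu_i(x_i)=0$. Hence $\Lambda(|y|^2)=0$. For any orthonormal basis $(\theta_j)$, the numbers $\Lambda((\theta_j^Ty)^2)$ are nonnegative and sum to zero. Therefore $\Lambda((\theta^Ty)^2)=0$ for every $\theta$.

Now apply (7) to $\phi(t)=t^2/2\pm\cos t$ and $\phi(t)=t^2/2\pm\sin t$. It follows that $\Lambda$ vanishes on $\cos(\theta^Ty)$ and $\sin(\theta^Ty)$. Differentiating at $\theta=0$ shows that it vanishes on all polynomials.

*Step 3: every $\nu_i$ vanishes.* The map $P\mapsto E[P(\cdot+b_A)]$ commutes with derivatives. It is a bijection on polynomials, being the identity plus a map that lowers degree. Apply $\Lambda$ to the preimage of $y^k=y_1^{k_1}\cdots y_n^{k_n}$, where all $k_j\ge1$, and divide by $\prod_jm_{k_j}$. The result is

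$$
\sum_{j=1}^n\beta_{k_j}\,\nu_j(x^k/x_j)=0.
$$

Fix $i$ and the exponents $k_j$ with $j\ne i$. As functions of a complex exponent $k_i$,

$$
B=\nu_i(x^k/x_i)\qquad\text{and}\qquad A=-\sum_{j\ne i}\beta_{k_j}\nu_j(x^k/x_j)
$$

belong to $\mathcal M$. Lemma 2 gives $B\equiv0$. So $\nu_i$ vanishes on all polynomial multiples of $\prod_{j\ne i}x_j$, and these are dense in $C^r(K)$. Thus every $\nu_i$ is zero, a contradiction. **Q.E.D.**

For $n\ge2$, take $v$ with a hyperbolic periodic orbit in the interior of $K$. Such an orbit persists under $C^1$-small perturbations, so no function decreases strictly along all nonconstant trajectories of (3). With $\ell=\log\cosh$, we may also multiply $F$ by a smooth cutoff at a large radius, which changes $G$ arbitrarily little in $C^r(K)$. The loss is then bounded, Lipschitz and smooth. Hence the objective postulated in [5, Eq. (7)] need not exist under the assumptions made there, however small the variances are.

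By changing signs, Theorem 1 holds in each open orthant. It cannot hold on all of $R^n$. If $|x_j|=|x_j'|$ for every $j$, then $\tilde x-x$ and $\tilde x'-x'$ have the same law, and convexity forces $(x-x')^T(G(x)-G(x'))\ge\lambda|x-x'|^2$.

### 3.2. Convergence

Theorem 1 puts no bound on the curvature of the loss. Let $\mathcal F_L$ be the class of convex functions with $L$-Lipschitz gradient, where $L>0$, and define

$$
\kappa=\frac{L+\lambda}{\lambda},\qquad\omega=\lambda+\frac L2,\qquad S^*=\frac{4\kappa}{(\kappa-1)^2}.
$$

Then

$$
S_M\le S^*\iff\frac L2\sqrt{1+S_M}\le\omega.\tag{8}
$$

For comparison, the law of $\tilde x-x$ is $\sqrt{S_M}$-Lipschitz in $x$ in the Wasserstein distance. The condition of [4, 7, 12] is then $L\sqrt{S_M}<\lambda$, that is, $S_M<S^*/(4\kappa)$.

We first relate the algorithm to its mean flow. A compact invariant set is *internally chain transitive* if any two of its points can be joined, within the set, by arbitrarily long orbit segments separated by arbitrarily small jumps.

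**Lemma 3** *Let $F\in\mathcal F_L$, and suppose that $x^TG(x)\ge0$ for $|x|\ge R$. With probability one, $x(t)$ is bounded, and its limit set is nonempty and internally chain transitive for (3). Moreover, in the time $\sum_{j<t}\mu_j$, the distance between the iterates and the solution of (3) restarted at $x(t)$ tends to zero as $t\to\infty$, uniformly on windows of any fixed length.*

**Proof:** Let $g_t$ be the vector multiplying $\mu_t$ in (1). Its conditional mean is $G(x(t))$, and its conditional second moment is at most $C(1+|x(t)|^2)$. The function $V(x)=(|x|-R)_+^2$ has a Lipschitz gradient, and $\nabla V^TG\ge0$. Therefore

$$
E[V(x(t+1))\mid x(t)]\le(1+C\mu_t^2)V(x(t))+C\mu_t^2.
$$

A nonnegative process satisfying this inequality has a finite limit almost surely [11]. So $x(t)$ is bounded. The martingale $\sum_t\mu_t(g_t-G(x(t)))$ then has summable conditional variances and converges almost surely. For a Lipschitz field, bounded iterates and a convergent noise series, the remaining assertions are [17, Proposition 4.1 and Theorem 5.7]. **Q.E.D.**

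To locate limit sets we use the following observation.

- (M) At a point where a $C^1$ function attains its maximum over a compact invariant set, its derivative along the flow is zero.

**Theorem 2 (Convergence)** *Let $S_M\le S^*$. For every $n$ and every $F\in\mathcal F_L$, the field $G$ has a unique zero $x^*$, and $x(t)\to x^*$ with probability one.*

**Proof:** For $F\in\mathcal F_L$, the map $y\mapsto\nabla F(y)-\frac L2y$ is $\frac L2$-Lipschitz. Also,

$$
G(x)=\omega x+\alpha\mathbf e+E\big[\nabla F(\tilde x)-\tfrac L2\tilde x\big].
$$

Using the same noise at $x$ and $x+h$, we obtain

$$
h^T\big(G(x+h)-G(x)\big)\ge\omega|h|^2-\tfrac L2|h|\,E|Wh|.
$$

For a unit vector $h$, the variable $|Wh|$ has second moment $1+S_M$ and is not constant. Hence $E|Wh|<\sqrt{1+S_M}$. By (8) and compactness of the unit sphere, the right side above is at least $\gamma|h|^2$ for some $\gamma>0$.

Thus $G$ is continuous and strongly monotone. It has a unique zero $x^*$, and Lemma 3 applies. By (M) for $|x-x^*|^2$, the only nonempty compact invariant set is $\{x^*\}$. **Q.E.D.**

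### 3.3. Nonconvergence

We now show that $S^*$ is exact. Consider a large block of weights, all equal to $z$. After noise is injected, the block has empirical mean close to $z$ and empirical standard deviation close to $s(z)$. A loss can therefore read $z$ from either statistic, but only its dependence on the mean drives the update of $z$.

The proof has three stages. Lemma 4 builds a function of the two statistics. Theorem 3 turns it into a convex loss. Theorem 4 specializes to a limit cycle. Let $\mathbb B$ be the closed unit ball of $R^d$. We call a smooth field $v$ on $R^d$ *dissipative* if $u^Tv(u)<0$ for $|u|\ge1$. Every smooth field agrees with a dissipative one on any given smaller concentric ball.

**Lemma 4** *Let $\sigma>0$ satisfy $\omega<\frac L2\sqrt{1+\sigma^2}$, and let $v$ be dissipative. There are $\eta>0$ and a smooth, compactly supported function $\Theta(p,q)$ on $R^d\times R^d$, with $\sup\|\nabla^2\Theta\|<L/2$, such that*

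$$
f(u)=\omega u+\nabla_p\Theta(u,\sigma u)
$$

*equals $-\eta v(u)$ on $\mathbb B$ and satisfies $u^Tf(u)>0$ for $|u|\ge1$.*

**Proof:** Let

$$
Q(p,q)=-\frac{\omega}{2(1+\sigma^2)}\big(|p|^2+2\sigma p^Tq-|q|^2\big).
$$

Its Hessian has norm $\omega/\sqrt{1+\sigma^2}<L/2$. At $(u,\sigma u)$ we have $Q=-\frac\omega2|u|^2$ and $\nabla_pQ=-\omega u$.

Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\zeta=(p,q)$, put $\chi(\zeta)=\chi_0(\delta\log|\zeta|)$. Then $|\nabla\chi|\le C\delta/|\zeta|$ and $\|\nabla^2\chi\|\le C\delta/|\zeta|^2$ for $\delta\le1$. Consequently $\nabla^2(\chi Q)=\chi\nabla^2Q+O(\delta)$ uniformly. Fix $\delta$ so small that $\sup\|\nabla^2(\chi Q)\|<L/2$ and $e^{1/\delta}>\sqrt{1+\sigma^2}$. Define

$$
\Theta=\chi\cdot\big(Q-\eta\,(p-q/\sigma)^Tv(q/\sigma)\big).
$$

The strict Hessian bound persists for small $\eta>0$.

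At $(u,\sigma u)$ we have $\nabla_p\chi=-k(u)u$ with $k(u)\ge0$. Hence

$$
f(u)=\omega(1-\chi)u+\tfrac\omega2k(u)|u|^2u-\eta\chi v(u).
$$

On $\mathbb B$, $\chi=1$ and $k=0$. For $|u|\ge1$, each term has nonnegative inner product with $u$, and the first or the third has positive inner product. **Q.E.D.**

**Theorem 3 (Universality)** *Let $S_M>S^*$, let $v$ be a dissipative field on $R^d$, and let $\varepsilon>0$. There exist a dimension $n$, a smooth $F\in\mathcal F_L$ on $R^n$, an affine similarity $\iota$ from $R^d$ onto a subspace $X\subset R^n$, and $\eta>0$, with the following properties.*

*(a) The mean flow preserves $X$. In the coordinate $u=\iota^{-1}(x)$ it is $\dot u=\eta\hat v(u)$, where $\|\hat v-v\|_{C^1(\mathbb B)}<\varepsilon$.*

*(b) At each point of $\iota(\mathbb B)$, the Jacobian $DG$ preserves $X$ and $X^\perp$, and $h^TDG\,h\ge\frac\omega2|h|^2$ for $h\in X^\perp$.*

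*(c) For every initial point and step sequence, the conclusions of Lemma 3 hold, and the limit set of $x(t)$ lies in $\iota(\mathbb B)$ with probability one.*

**Proof:** *Step 1: the loss.* Since $s'(z)\to\sqrt{S_M}$ as $z\to\infty$, (8) lets us choose $z_0>0$ such that $\sigma=s'(z_0)$ satisfies the hypothesis of Lemma 4. Take $\Theta$, $\eta$ and $f$ from that lemma, and put $q_0=s(z_0)$. Let $s^{-1}$ be the positive inverse of $s$; both functions act elementwise on vectors. For small $\rho>0$, define

$$
\Psi(p,q)=\rho^2\,\Theta\Big(\frac{p-z_0\mathbf e}{\rho},\ \sigma\,\frac{s^{-1}(q)-z_0\mathbf e}{\rho}\Big),
$$

extended by zero. This function is smooth and is supported within $O(\rho)$ of $(z_0\mathbf e,q_0\mathbf e)$. Because $\sigma(s^{-1})'(q_0)=1$, the chain rule gives $\|\nabla^2\Psi\|\le\sup\|\nabla^2\Theta\|+O(\rho)$. So there is a constant $r_0\ge1$ such that, for all small $\rho$,

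$$
\|\nabla^2\Psi\|\le L/2,\qquad|\nabla\Psi|\le\omega r_0\rho,\qquad r_0\rho<z_0,\tag{9}
$$

and every $q_k$ is at least $q_0/2$ on the support of $\Psi$.

Let $n=dN$, and split $y\in R^n$ into blocks $y^{(1)},\dots,y^{(d)}\in R^N$. Define

$$
p_k(y)=\frac{\mathbf e^Ty^{(k)}}N,\qquad q_k(y)=\frac{|y^{(k)}-p_k\mathbf e|}{\sqrt N},\qquad\Phi(y)=N\Psi(p(y),q(y)).
$$

The function $\Phi$ is smooth, since it vanishes wherever some $q_k$ is small. In block $k$, consider the orthonormal vectors

$$
a_k=\frac{\mathbf e}{\sqrt N},\qquad c_k=\frac{y^{(k)}-p_k\mathbf e}{\sqrt N\,q_k}.
$$

Let $\Pi_k$ project onto their orthogonal complement within that block, and let $U=(a_1,\dots,a_d,c_1,\dots,c_d)$. Differentiation gives

$$
\nabla\Phi=\sqrt N\,U\nabla\Psi,\qquad\nabla^2\Phi=U\,\nabla^2\Psi\,U^T+\sum_{k=1}^d\frac{\partial_{q_k}\Psi}{q_k}\Pi_k.\tag{10}
$$

The two terms of the Hessian act on orthogonal subspaces, and the second has norm $O(\rho)$. Thus $\|\nabla^2\Phi\|\le L/2$ for small $\rho$, uniformly in $N$. It follows that

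$$
F(y)=\frac L4|y|^2-(\omega z_0+\alpha)\,\mathbf e^Ty+\Phi(y)
$$

belongs to $\mathcal F_L$. Its mean update and Jacobian are

$$
G(x)=\omega(x-z_0\mathbf e)+E[\nabla\Phi(\tilde x)],\qquad DG(x)=\omega I+E[\nabla^2\Phi(\tilde x)W].\tag{11}
$$

Let $\Omega=\{x:|x-z_0\mathbf e|\le r_0\rho\sqrt N\}$. By (9)–(11),

$$
(x-z_0\mathbf e)^TG(x)>0\qquad(x\notin\Omega).\tag{12}
$$

*Step 2: attraction to the plane.* Let $X$ be the space of vectors that are constant on each block, and write $x=x^\parallel+x^\perp$ for the components in $X$ and $X^\perp$. The field $G$ commutes with permutations within blocks, so $G(X)\subset X$. For $x\in X$, the matrix $DG(x)$ commutes with these permutations, and hence with their average, the projection onto $X$. So it preserves $X$ and $X^\perp$.

Let $x\in\Omega$ and $h\in X^\perp$. At $y=\tilde x$ we have $a_k^Th=0$ and $c_k^Th=(\tilde x^{(k)})^Th^{(k)}/(\sqrt Nq_k)$. Computing the mean and variance gives

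$$
E\big[((\tilde x^{(k)})^Th^{(k)})^2\big]\le\Big(|x-z_0\mathbf e|^2+\max_js(x_j)^2\Big)|h^{(k)}|^2\le C(1+\rho^2N)|h^{(k)}|^2,
$$

with $C$ independent of $\rho$ and $N$. Since $q_k\ge q_0/2$ on the support, (10) yields

$$
E|\nabla^2\Phi(\tilde x)h|^2\le C(\rho^2+1/N)|h|^2.
$$

Recall that $E|Wh|^2=(1+S_M)|h|^2$. By (11) and the Cauchy–Schwarz inequality, we can fix $\rho$ so small that $h^TDG(x)h\ge\frac\omega2|h|^2$ for all $x\in\Omega$, all $h\in X^\perp$ and all large $N$. The segment from $x^\parallel$ to $x$ lies in $\Omega$, and integrating along it gives

$$
(x^\perp)^TG(x)\ge\tfrac\omega2|x^\perp|^2\qquad(x\in\Omega).\tag{13}
$$

*Step 3: the flow on the plane.* Let $\iota(u)$ have $k$th block $(z_0+\rho u_k)\mathbf e$. Then $\Omega\cap X=\iota(r_0\mathbb B)$, so (b) holds. By (10), the mean of the $k$th block of $\nabla\Phi$ is $\partial_{p_k}\Psi$. The flow on $X$ is therefore $\dot u=-f_N(u)$, where

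$$
f_N(u)=\omega u+\rho^{-1}E\big[\nabla_p\Psi\big(z+s(z)\otimes Y,\ s(z)\otimes Z\big)\big],\qquad z=z_0\mathbf e+\rho u.
$$

Here $Y_k$ and $Z_k$ are the empirical mean and standard deviation of the $N$ standardized noise variables in block $k$. Their law does not depend on $u$, and $E|Y|+E|Z-\mathbf e|\to0$ as $N\to\infty$.

The derivatives of $\Psi$ up to third order are bounded, and $s$ is smooth on the relevant range by (9). Hence $f_N$ converges in $C^1(r_0\mathbb B)$ to

$$
\omega u+\rho^{-1}\nabla_p\Psi(z,s(z))=f(u).
$$

For large $N$, this proves (a) with $\hat v=-f_N/\eta$. It also gives

$$
u^Tf_N(u)>0\qquad(1\le|u|\le r_0).\tag{14}
$$

*Step 4: limit sets.* By (11), $G(x)-\omega x$ is bounded, so Lemma 3 applies. Apply (M) successively to $|x-z_0\mathbf e|^2$, $|x^\perp|^2$ and $|u|^2$. By (12), (13) and (14), every compact invariant set lies in $\Omega$, then in $X$, and then in $\iota(\mathbb B)$. This proves (c). **Q.E.D.**

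In particular, every behavior that persists under $C^1$-small perturbations, including hyperbolic chaotic attractors, occurs in the mean flow as soon as $S_M>S^*$.

**Theorem 4 (Nonconvergence)** *Let $S_M>S^*$ and $S_L>0$. There exist $n$, a smooth $F\in\mathcal F_L$ on $R^n$, and a closed curve $\Gamma$ on which $G$ has no zero, with the following property. For every initial point and step sequence, the limit set of $x(t)$ equals $\Gamma$ with probability one.*

**Proof:** Apply Theorem 3 with $d=2$ and

$$
v(u)=(1-4|u|^2)u+(-u_2,u_1)^T.
$$

This field has one source, and a hyperbolic cycle that attracts every other point. By the Andronov–Pontryagin theorem [23, Section 2.5], $\hat v$ has the same phase portrait on $\mathbb B$ when $\varepsilon$ is small. At its source $u^*$, the symmetric part of $D\hat v$ is close to $I$. The only internally chain transitive sets in $\mathbb B$ are $\{u^*\}$ and the cycle. Let $\Gamma$ be the image of the cycle under $\iota$.

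It remains to exclude convergence to $x^*=\iota(u^*)$. Results of this kind are classical for bounded noise [20]. We give a direct coupling argument for the present noise.

*An expanding cone.* Let $\varphi(h)=|h^\perp|^2/|h|^2$. The matrix $DG(x^*)$ preserves $X$ and $X^\perp$. Its quadratic form is negative definite on $X$ and positive definite on $X^\perp$. Also,

$$
\nabla\varphi(h)=2|h|^{-4}\big(|h^\parallel|^2h^\perp-|h^\perp|^2h^\parallel\big).
$$

So there are $\delta\in(0,\frac12)$ and $c>0$ such that every matrix $J$ close to $DG(x^*)$ satisfies

$$
h^TJh\le-c|h|^2\ \text{ if }\varphi(h)\le2\delta,\qquad\nabla\varphi(h)^TJh\ge0\ \text{ if }\delta\le\varphi(h)\le2\delta.\tag{15}
$$

Choose a ball $\mathcal N$ around $x^*$ so small that, for all $x,x'\in\mathcal N$, we have $G(x)-G(x')=J(x-x')$ with such a matrix $J$.

Let $V(h)$ be a smooth nondecreasing function of $\varphi(h)$, equal to $0$ for $\varphi\le\delta$ and to $1$ for $\varphi\ge2\delta$. Put $V(0)=1$. For all $h\ne0$ and all $k$,

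$$
V(h+k)\le V(h)+\nabla V(h)^Tk+C|k|^2/|h|^2.\tag{16}
$$

This follows from Taylor's formula and homogeneity when $|k|\le|h|/2$, and from boundedness otherwise.

*The coupling.* Let $\mathcal E_T$ be the event that $x(t)\in\mathcal N$ for all $t>T$. Construct a second run $x'(t)$ by resampling the $X$-component of $b_L(T)$ and keeping all other noise. Let $\mathcal E_T'$ be its corresponding event. Given the shared noise, the two events are independent and equally likely. By Jensen's inequality,

$$
P(\mathcal E_T)^2\le P(\mathcal E_T\cap\mathcal E_T').\tag{17}
$$

Put $h_t=x(t)-x'(t)$. Almost surely $h_{T+1}\in X\setminus\{0\}$, so $V(h_{T+1})=0$. For $t>T$,

$$
h_{t+1}=h_t-\mu_tD_t,\qquad|D_t|\le(L+\lambda)\|W(t)\|\,|h_t|,
$$

where $D_t$ has conditional mean $\bar D_t=G(x(t))-G(x'(t))$. Let $\tau$ be the first time $t>T$ at which either run is outside $\mathcal N$ or $V(h_t)=1$. By (15) and (16), $E[V(h_{t\wedge\tau})]\le C\sum_{j>T}\mu_j^2$ for all $t>T$. Therefore

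$$
P\big(\tau<\infty,\ V(h_\tau)=1\big)\le C\sum_{j>T}\mu_j^2.\tag{18}
$$

We claim that $\tau$ is finite almost surely. With probability one, both series

$$
\sum_t\mu_t^2\|W(t)\|^2\qquad\text{and}\qquad\sum_{T<t<\tau}\mu_t\frac{h_t^T(D_t-\bar D_t)}{|h_t|^2}
$$

converge, the second being an $L^2$-bounded martingale. On $\{\tau=\infty\}$, for large $t$,

$$
\log|h_{t+1}|-\log|h_t|=-\mu_t\frac{h_t^TD_t}{|h_t|^2}+O\big(\mu_t^2\|W(t)\|^2\big).
$$

On this event $\varphi(h_t)<2\delta$, so (15) gives $-h_t^T\bar D_t\ge c|h_t|^2$. Since $\sum_t\mu_t=\infty$, we get $|h_t|\to\infty$. This is impossible while both runs stay in $\mathcal N$, which proves the claim.

It follows that $\mathcal E_T\cap\mathcal E_T'$ is contained, up to a null set, in the event of (18). By (17), $P(\mathcal E_T)\to0$. The events $\mathcal E_T$ increase with $T$, so all of them are null. Hence $P(x(t)\to x^*)=0$. **Q.E.D.**

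The threshold does not depend on the MWN being Gaussian. When $S_A=0$, the proofs of Theorems 2–4 use only that the $b_{Mj}$ are independent and identically distributed, with mean zero, variance $S_M$ and $|1+b_{Mj}|$ nonconstant. For example, suppose that $\tilde x$ in (1) is formed by zeroing each weight with probability $\pi$ and dividing the others by $1-\pi$. The critical probability is then $\pi=4\kappa/(\kappa+1)^2$.

## 4. CONCLUSION

Under multiplicative weight noise of any positive variance, the mean update of a convex regression problem can approximate any vector field on a cube of positive weights. So no general objective function exists. For smooth convex losses, convergence is nevertheless guaranteed in all dimensions when $S_M\le4\kappa/(\kappa-1)^2$. Above this value the mean flow is universal, and in the presence of Langevin noise learning can fail to converge with probability one.

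Two quantitative questions remain. Theorem 1 gives no bound on the size of the training set. Theorems 3 and 4 use many weights, and we have not determined the critical variance for a fixed dimension $n$.
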